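# The Corruption Capacity of Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prediction sets deployed on a data stream must be recalibrated as the stream evolves. Online conformal prediction (OCP) does so from one bit of coverage feedback per round. Wang, Zecchin and Simeone recently bounded the miscoverage of several OCP schemes when these bits are flipped. This paper determines how far such guarantees can go when the scores are arbitrary and the flips range over a known class. We first construct an attack that shifts the miscoverage of a scheme without changing the distribution of anything it observes. We then show that this attack is exactly optimal against schemes whose conditional coverage settles on i.i.d. data. For such schemes, with target miscoverage $\alpha$, tolerance $\epsilon$ and horizon $T$, the largest tolerable class has $2^{T(1-h(\alpha)+h(\epsilon))+o(T)}$ flip sequences, where $h$ is the binary entropy. If the guarantee must hold on every path, the exponent drops to $h(\epsilon)$, which plain OCP already attains. In the memory-bounded model of Wang et al., their error bound has the optimal leading constant. Their training overhead is necessary, up to a constant factor, for a pathwise guarantee, but randomization removes it.

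## I. Introduction

### A. Context and Motivation

A prediction set is useful when it is small and contains the true label at a known frequency. *Online conformal prediction* (OCP) [2] controls this frequency on arbitrary data by adjusting a threshold after each reported success or failure. If the reports are corrupted, it controls the reported frequency instead of the true one.

Wang, Zecchin and Simeone [1] model corruption as a sequence of bit flips. They observe that a full or empty prediction set has a known outcome, so its feedback reveals the current flip. Their scheme F-ROCP discards the feedback on such rounds, and has error at most $G/T+O(1/T)$ under $G$ flips. Their scheme AC-ROCP inserts such rounds on purpose, to train a predictor of the flips. If each frame of $\Delta$ rounds contains at most $f$ departures from its initial corruption state, it has error at most $f/\Delta+O(1/T)$ with one training round per frame.

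These are upper bounds. They leave open whether better predictors, adaptive training or randomization could remove the error floor, and which corruption models allow calibration at all. We answer these questions for worst-case flips, which is the setting of the deterministic guarantees in [1].

### B. Related Work

*1) Conformal Prediction with Imperfect Feedback:* The closest work is [1], from which we take the flip model and the use of trivial sets as probes. Label noise is studied in [3], and OCP under a known noise rate in [4]. In [5], the learner may replace a prediction by a query that returns the true label. Here, the true outcome of a nontrivial prediction is never revealed. We know of no earlier lower bound for the model of [1].

*2) Adversarial Coverage and I.I.D. Performance:* Reference [6] asks one scheme both to cover on arbitrary data and to converge on i.i.d. data. Sharp trade-offs between these goals are given in [7], [8]. We borrow the performance measure of [7], which also uses trivial sets to enforce coverage. These works assume correct feedback, under which both errors can vanish together.

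*3) Monitoring and Information Theory:* Judging a guarantee over all behaviors that produce the same observations is standard in approachability with partial monitoring [9]. Requiring performance without an attack, and detection under one, is standard in authentication [10]. Our proofs use importance-weighted random queries [11], the Csiszár–Körner sum identity [12], a convexity observation of Wyner and Ziv [13], a sequential coupling in the manner of Marton [14], and random linear codes. We prove the versions that we need.

### C. Contributions

- We give a finite-horizon lower bound for every randomized scheme and every class of flips. It is governed by the error of guessing a flip from *past feedback* and *future flips*.
- For every nontrivial corruption model defined frame by frame, we find the exact interval of miscoverage rates that can be guaranteed at a given operating level. It is attained by a new scheme, *robust OCP via verification* (V-ROCP).
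- Our main result determines the largest exponential size of a tolerable class of flips. The exponent is $1-h(\alpha)+h(\epsilon)$ for guarantees in probability and $h(\epsilon)$ for pathwise guarantees.
- For the memory-bounded model of [1], we show that the error $f/\Delta$ is essentially optimal, and determine when the training overhead can vanish.

Sec. II defines the problem. Sec. III presents the attack, and Sec. IV the matching scheme. Sec. V gives the capacity theorem, Sec. VI treats the memory-bounded model, and Sec. VII concludes. Proofs are in the appendices.

## II. Problem Definition

Entropies are in bits, and $h^{-1}$ is the inverse of $h$ on $[0,1/2]$. We write $x*y=x(1-y)+(1-x)y$, and $|v|$ for the Hamming weight of a binary vector $v$.

### A. Online Conformal Prediction

At round $t$, the learner chooses a threshold $r_t\in\mathbb R$ and outputs all labels whose non-conformity score is at most $r_t$. Let $s_t$ be the score of the true label.

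**Assumption 1** ([1], after rescaling). Every score lies in $[0,1]$.

The miscoverage indicator, its average, and the error relative to a target $\alpha$ are
$$e_t=\mathbb 1\{r_t<s_t\},\qquad \hat\alpha_T=\frac1T\sum_{t=1}^Te_t,\qquad \mathrm{MisCov}(T)=|\hat\alpha_T-\alpha|.$$
Let $\mathcal I=\{t:0\le r_t<1\}$ be the set of *in-range* rounds. On any other round the prediction set is *trivial*, that is, full or empty, and $e_t$ is known in advance.

### B. Corrupted Feedback

The learner observes only $\bar e_t=e_t\oplus z_t$. The flip sequence $z$ belongs to a known class $\mathcal Z_T\subseteq\{0,1\}^T$. A *scheme* computes $r_t$ from a private random seed $\omega$ and the past feedback $\bar e_{<t}$. Input features play no role, since they can be held constant in our lower bounds.

An *adversary* knows the scheme but not $\omega$, and may randomize. It selects $z\in\mathcal Z_T$ before the first round, and selects each $s_t$ knowing $z$ and $r_{<t}$.

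Asymptotic statements refer to a sequence of horizons $T\to\infty$, with one scheme for each. A scheme guarantees a closed interval $\mathcal J$

- *in probability*, if $\mathbb E\,\mathrm{dist}(\hat\alpha_T,\mathcal J)\to0$ uniformly over adversaries;
- *pathwise*, if $\mathrm{dist}(\hat\alpha_T,\mathcal J)\to0$ uniformly over seeds, score sequences and $z\in\mathcal Z_T$.

The deterministic bounds in [1] are of the second, stronger kind.

### C. Stability

A fixed schedule of full and empty sets achieves $\mathrm{MisCov}(T)\le1/T$ with no feedback. A lower bound must therefore require useful predictions on some data.

Call the scores *nominal* if they are i.i.d., independent of $(z,\omega)$, with a Lipschitz distribution function $F$ unknown to the learner. The conditional miscoverage at round $t$ is then $\beta_t=1-F(r_t)$. For fixed $z$, define
$$D_T(z,\beta)=\frac1T\sum_{t=1}^T\mathbb E|\beta_t-\beta| .$$
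A scheme is *$\beta$-stable* if $\max_zD_T(z,\beta)\to0$ for every such $F$. It is *stable* if $\max_z\min_\beta D_T(z,\beta)\to0$ for every such $F$. Thus a stable scheme must settle at some level, which may differ from $\alpha$ and may depend on the flips.

Our lower bounds use this requirement only for uniform scores. For these, the expected excess quantile loss at round $t$ is at least $\mathbb E(\beta_t-\alpha)^2/2$. The bounds therefore also cover every scheme with sublinear expected quantile regret.

## III. Undetectable Attacks on Online Conformal Prediction

We start with an example that can be checked by hand, and then give the general attack.

### A. Numerical Example

Group the rounds in pairs, and let each pair be entirely clean or entirely flipped with equal probability. The learner plays $r_t=0.9$. With uniform scores, its miscoverage is $0.1$, and the two feedback bits of a pair differ with probability $0.18$.

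Now let the adversary *mark* the second round of a pair whenever the first was a miss, and with probability $1/9$ otherwise. If it sets marked scores to $1$, the miscoverage becomes $0.19$. If it sets them to $0$, the miscoverage becomes $0.09$. In both cases the feedback bits still differ with probability $0.18$, and their joint law is unchanged.

Occasional probes do not help. A trivial set in the second round hides the marked score. A trivial set in the first round is seen by the adversary, which then leaves that pair alone.

### B. Miscoverage Analysis

Fix a scheme and a distribution $\mu$ on $\mathcal Z_T$. In the *nominal experiment*, $z\sim\mu$ and the scores are nominal and uniform. In this experiment, define
$$U_t=(\omega,\bar e_{<t},z_{>t}),\qquad \pi_t=\min_{v\in\{0,1\}}\Pr(z_t=v\mid U_t). \tag{1}$$

**Theorem 1.** For each $b\in\{0,1\}$, there is an adversary under which $(\omega,\bar e)$ has exactly its nominal law, while
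$$\mathbb E_b\,\hat\alpha_T=\frac1T\sum_{t=1}^T\mathbb E\big[(1-2\pi_t)\beta_t+2\pi_t\mathbb 1\{r_t<b\}\big]. \tag{2}$$
Here $\mathbb E_b$ refers to this adversary and $\mathbb E$ to the nominal experiment. Consequently,
$$\max_b\ \mathbb E_b\,\mathrm{MisCov}(T)\ge\frac1T\,\mathbb E\sum_{t\in\mathcal I}\pi_t. \tag{3}$$

*Proof:* See Appendix A.

Theorem 3 of [1] bounds the error of AC-ROCP from above by a flip-prediction error on the in-range rounds. Inequality (3) shows that a term of this form is unavoidable for every scheme.

For a scheme that settles at level $\beta$, the two attacks reach the ends of the interval
$$\mathcal J(\beta,\pi)=[\beta*\pi-\pi,\ \beta*\pi+\pi]=[\beta-2\beta\pi,\ \beta+2(1-\beta)\pi],$$
which contains $\beta$ and grows with $\pi$.

**Corollary 1.** Let $\beta\in(0,1)$. Suppose that, in the nominal experiments, $\frac1T\sum_t\mathbb E|\beta_t-\beta|\to0$ and $\frac1T\sum_t\mathbb E\pi_t\to\pi$. Then every interval guaranteed in probability contains $\mathcal J(\beta,\pi)$.

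*Proof:* See Appendix A.

## IV. Robust Online Conformal Prediction via Verification

We now show that no stronger attack exists. Let $T=N\Delta$, and let the flips in each frame of $\Delta$ rounds form any pattern from a fixed set $\mathcal A\subseteq\{0,1\}^\Delta$. Thus $\mathcal Z_T=\mathcal A^N$.

### A. Protocol

A *predictor* is a family of maps $q_i:\{0,1\}^{i-1}\times\{0,1\}^{\Delta-i}\to[0,1]$, for $i=1,\dots,\Delta$. Let $\nu$ have i.i.d. $\mathrm{Bern}(\beta)$ entries, and define
$$\pi^\star_\beta(\mathcal A)=\min_q\max_{z\in\mathcal A}\frac1\Delta\sum_{i=1}^\Delta\mathbb E\Big|z_i-q_i\big((z\oplus\nu)_{<i},z_{>i}\big)\Big|. \tag{4}$$
This is a finite linear program. V-ROCP uses a minimizer $q$ and the parameters
$$[\ell,u]=\mathcal J\big(\beta,\pi^\star_\beta(\mathcal A)\big),\qquad M=\lfloor N^{1/6}\rfloor,\qquad\tau=N/\sqrt M.$$

*1) Calibration:* In each frame $n\le M^5$, draw $(i_n,j_n)$ uniformly from $\{1,\dots,\Delta\}\times\{1,\dots,M\}$. Play the threshold $j_n/M$ at position $i_n$, and the full set elsewhere. For nonempty $S\subseteq\{1,\dots,\Delta\}$, compute
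$$\hat m(S,j)=\frac{\Delta}{M^4}\sum_{n\le M^5}\mathbb 1\{(i_n,j_n)=(\min S,j)\}\prod_{i\in S}(-1)^{\bar e_{n,i}},$$
where $\bar e_{n,i}$ is the $i$-th feedback bit of frame $n$. Choose $\hat S$ to maximize $|\hat m(S,M)|$. Then choose $j$ to minimize $|\hat m(\hat S,j)-(1-2\beta)\hat m(\hat S,M)|$, and set $\hat r=j/M$.

*2) Verification:* In each later frame, with probability $1-1/M$, play $\hat r$ throughout and set $\hat a=\hat d=0$. Otherwise, draw a *cut* $J$ uniformly from $\{0,\dots,\Delta\}$. Play $\hat r$ in the first $J$ rounds and the full set in the others, which reveals $z_{>J}$. With indices relative to the frame, set
$$\begin{aligned}\hat a&=M(\Delta+1)\,\big|\bar e_J-q_J(\bar e_{<J},z_{>J})\big|,\\ \hat d&=M(\Delta+1)\,\big|z_{J+1}-q_{J+1}(\bar e_{\le J},z_{>J+1})\big|,\end{aligned}$$
where $\hat a=0$ if $J=0$, and $\hat d=0$ if $J=\Delta$.

*3) Fallback:* After $k$ verification frames, raise an alarm if
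$$\sum_{n\le k}(\hat a_n+\hat d_n)>k\Delta u+\tau\quad\text{or}\quad\sum_{n\le k}(\hat a_n-\hat d_n)<k\Delta\ell-\tau .$$
On the $n$-th round after an alarm, output the empty set if $\lfloor n\beta\rfloor>\lfloor(n-1)\beta\rfloor$, and the full set otherwise.

The design rests on the triangle inequality
$$|\bar e_i-q_i|-|z_i-q_i|\ \le\ e_i\ \le\ |\bar e_i-q_i|+|z_i-q_i|. \tag{5}$$
The learner cannot observe both $z_i$ and the feedback of a nontrivial set at position $i$. It can, however, sample the two terms in (5) in different frames.

### B. Miscoverage Analysis

**Theorem 2.** Let $\emptyset\ne\mathcal A\subsetneq\{0,1\}^\Delta$ and $\beta\in(0,1)$. A closed interval can be guaranteed in probability by a $\beta$-stable scheme if and only if it contains $\mathcal J(\beta,\pi^\star_\beta(\mathcal A))$. In particular, V-ROCP satisfies
$$\mathbb E\,\mathrm{dist}(\hat\alpha_T,[\ell,u])=O(T^{-1/12}),\qquad\max_zD_T(z,\beta)=O(T^{-1/6}).$$
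The first bound holds for every adversary, with a constant depending only on $\Delta$. The second constant depends only on $\Delta$ and the Lipschitz constant of $F$.

*Proof:* See Appendix B.

The two arguments of the predictor in (4) play different roles:

- Future flips enter without noise, because the learner can decide to read them after the adversary has chosen the current score.
- Past flips enter only through noisy feedback, because reading them directly would warn the adversary.

## V. Corruption Capacity

We next allow arbitrary classes of flips, with no frame structure, and ask how large they can be.

### A. Feedback Error Model

Call a rate $R$ *tolerable* if there are classes with $\frac1T\log_2|\mathcal Z_T|\to R$ for which a stable scheme guarantees $[\alpha-\epsilon,\alpha+\epsilon]$. The *corruption capacity* is the supremum of the tolerable rates. We write $C_{\rm prob}$ for guarantees in probability and $C_{\rm path}$ for pathwise guarantees.

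### B. Performance Analysis

**Theorem 3.** For $0\le\epsilon<\alpha<1/2$,
$$C_{\rm prob}=1-h(\alpha)+h(\epsilon),\qquad C_{\rm path}=h(\epsilon).$$
The first value is approached by V-ROCP. The second is approached by plain OCP, $r_{t+1}=r_t+\eta(\bar e_t-\alpha)$, with $\eta=T^{-1/2}$.

*Proof:* See Appendix C.

The theorem can be read in three ways:

- The quantity $h(\alpha)-h(\epsilon)$ is the rate-distortion function of a $\mathrm{Bern}(\alpha)$ source. The one feedback bit per round must have room for the flips and for a description of the miscoverage sequence to Hamming distortion $\epsilon$. This is so even though the learner needs only the average of that sequence.
- With a pathwise guarantee, no filter, predictor or training schedule lets a stable scheme tolerate a larger exponent than plain OCP does. In particular, vanishing error is impossible for every class of positive rate.
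- A guarantee in probability adds exactly $1-h(\alpha)$, the capacity of a binary symmetric channel. In the construction, the flips act as the codeword and the miscoverage events as the channel noise. At $\alpha=0.1$, vanishing error is possible for some classes of $2^{0.53T}$ sequences, and for no class of $2^{0.54T}$ sequences.

## VI. Arbitrary Feedback Errors with Memory Bounds

We finally specialize to the adversarial model of [1, Sec. VII].

### A. Feedback Error Model

The frame constraint of [1], with integer budget $f=f(\Delta)$, is $\mathcal Z_T=\mathcal A_f^N$, where
$$\mathcal A_f=\big\{z\in\{0,1\}^\Delta:\ \#\{i:z_i\ne z_1\}\le f\big\}.$$
By [1, Cor. 6], AC-ROCP with a constant step size has pathwise error at most $f/\Delta+O(1/T)$, using a training round in every frame.

### B. Performance Analysis

The first two results do not assume stability.

**Corollary 2 (Error Floor).** Let $1\le f\le\Delta/3$. Suppose that, for uniform nominal scores and every $z$, the expected fraction of trivial sets is at most $\kappa$. Then some adversary forces
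$$\mathbb E\,\mathrm{MisCov}(T)\ge\frac{(1-2\kappa)f-1}{\Delta}.$$
The same bound holds, with $(f,\Delta)$ replaced by $(G,T)$, for the class of sequences with at most $G$ flips.

*Proof:* See Appendix D.

Hence the worst-case bounds $f/\Delta$ for AC-ROCP and $G/T$ for F-ROCP have the optimal leading constant when the budget is large and trivial sets are rare.

**Corollary 3 (Pathwise Training Overhead).** A scheme that guarantees $[\alpha-\epsilon,\alpha+\epsilon]$ pathwise outputs a trivial set in at least a fraction $1-2(\alpha+\epsilon)-o(1)$ of the frames, on every run.

*Proof:* See Appendix D.

For small $\alpha+\epsilon$, the schedule of AC-ROCP is thus nearly forced by its type of guarantee. This changes when the guarantee holds in probability.

**Corollary 4 (Vanishing Training Overhead).** Let
$$\xi=\exp\!\Big(-\frac{(1-2\alpha)^2(\Delta-1-2f)^2}{2\Delta}\Big),\qquad\epsilon=\frac f\Delta+\xi,$$
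and suppose that $\epsilon<\alpha<1/2$. Then V-ROCP with $\beta=(\alpha-\epsilon)/(1-2\epsilon)$ guarantees $[\alpha-\epsilon,\alpha+\epsilon]$ in probability. On nominal scores, its expected fraction of trivial sets tends to zero, uniformly over $z$.

*Proof:* See Appendix D.

For $\alpha=0.1$, $\Delta=50$ and $f=1$, the additional error $\xi$ is below $10^{-6}$.

## VII. Conclusion

We have found the exact miscoverage interval for frame-based corruption models, and the exact corruption capacity for both kinds of guarantee. The results concern worst-case flips that are known to whoever chooses the scores. They do not limit the independent stochastic model of [1, Sec. VI]. V-ROCP assumes that the flips do not react to its probes, and it promises informative sets only on nominal data. Its rates in $T$ are not optimized, and its constants and running time can be exponential in $\Delta$. Efficient schemes with sharp finite-horizon rates remain open.

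## Appendix A: Proofs of Theorem 1 and Corollary 1

*Step 1: The adversary.* In the nominal experiment, the probability of $(z,\bar e_{<t})$ given $\omega$ is
$$\mu(z)\prod_{j<t}\beta_j^{\,\bar e_j\oplus z_j}(1-\beta_j)^{1-(\bar e_j\oplus z_j)}.$$
The seed enters only through $r_{<t}$. Hence $p_t(v)=\Pr(z_t=v\mid U_t)$ is a function of $(r_{<t},\bar e_{<t},z_{>t})$, which the adversary knows.

The adversary draws $z\sim\mu$ and marks round $t$ with probability $\pi_t/p_t(z_t)$. It sets $s_t=b$ on a marked round, and draws a fresh uniform score otherwise.

*Step 2: Undetectability.* We show by induction that $(\omega,\bar e_{<t},z_{\ge t})$ has its nominal law for $t=1,\dots,T+1$. This is clear for $t=1$.

Suppose it holds at some $t\le T$. Then $(U_t,z_t)$ has its nominal law, so $p_t(z_t)>0$ almost surely, and
$$\Pr(t\text{ is marked},\ z_t=v\mid U_t)=\pi_t\qquad\text{for }v=0,1.$$
Given $U_t$, the round is therefore marked with probability $2\pi_t$, and on that event $z_t$ is a fair bit. The threshold $r_t$ is a function of $U_t$. So, on a marked round, $\bar e_t$ is a fair bit whether the score is $b$ or a fresh uniform variable. On an unmarked round, the score is nominal anyway. It follows that $(U_t,\bar e_t)=(\omega,\bar e_{\le t},z_{>t})$ has its nominal law, which completes the induction.

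*Step 3: Miscoverage.* Given $U_t$, an unmarked round is a miss with probability $\beta_t$, and a marked round is a miss exactly when $r_t<b$. Since $U_t$ has its nominal law, (2) follows. The two values in (2) differ by $\frac2T\mathbb E\sum_{t\in\mathcal I}\pi_t$. One of them is at least half this far from $\alpha$, which gives (3). ∎

For Corollary 1, note that $\beta_t\in\{0,1\}$ when $t\notin\mathcal I$. The expected fraction $\kappa_T$ of trivial sets thus satisfies
$$\kappa_T\le\frac{\frac1T\sum_t\mathbb E|\beta_t-\beta|}{\min\{\beta,1-\beta\}}\to0. \tag{A-1}$$
By (2), $\mathbb E_b\,\hat\alpha_T\to(1-2\pi)\beta+2\pi b$. These limits are the endpoints of $\mathcal J(\beta,\pi)$. By Jensen's inequality, both lie in any guaranteed interval. ∎

## Appendix B: Proof of Theorem 2

Write $\pi^\star=\pi^\star_\beta(\mathcal A)$. We first analyze the calibration phase.

**Lemma 1.** Fix $z\in\mathcal A^N$, and let the scores be nominal with $L$-Lipschitz $F$. With probability $1-O(1/M)$, the level $\hat\beta=1-F(\hat r)$ satisfies $|\hat\beta-\beta|=O(1/M)$. The constants depend only on $\Delta$ and $L$.

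*Proof:* Let $c_S=M^{-5}\sum_{n\le M^5}\prod_{i\in S}(-1)^{z_{n,i}}$, and choose a pattern $w\notin\mathcal A$. Every frame differs from $w$, so
$$\sum_Sc_S\prod_{i\in S}(-1)^{w_i}=M^{-5}\sum_{n\le M^5}\prod_{i=1}^\Delta\big(1+(-1)^{z_{n,i}+w_i}\big)=0.$$
Since $c_\emptyset=1$, some nonempty $S$ has $|c_S|\ge2^{-\Delta}$.

The estimate $\hat m(S,j)$ has mean $c_S(2F(j/M)-1)$ and variance at most $\Delta/M^4$. By Chebyshev's inequality and a union bound, all estimates are within $1/M$ of their means with probability at least $1-2^\Delta\Delta/M$.

On this event, $|c_{\hat S}|\ge2^{-\Delta}-2/M$, and the criterion used to select $j$ is within $2/M$ of $2|c_{\hat S}|\,|1-F(j/M)-\beta|$. Some $j$ has $|1-F(j/M)-\beta|\le L/M$. For large $M$, we conclude that $|\hat\beta-\beta|\le L/M+2/(M|c_{\hat S}|)=O(1/M)$. ∎

*Step 1: Coverage of V-ROCP.* Condition on the adversary's randomness. In verification frame $k$, let $e^\circ$ and $\bar e^\circ$ be the errors and feedback that would occur if $\hat r$ were played throughout the frame. They are determined by the history before the frame. Put $q_i^\circ=q_i(\bar e^\circ_{<i},z_{>i})$ and
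$$a_k=\sum_i|\bar e_i^\circ-q_i^\circ|,\qquad d_k=\sum_i|z_i-q_i^\circ|.$$
By (5), $a_k-d_k\le|e^\circ|\le a_k+d_k$.

With a cut at $J$, the first $J$ observed bits equal $\bar e^\circ_{\le J}$, because scores depend only on earlier thresholds. Hence $\hat a_k$ and $\hat d_k$ are conditionally unbiased for $a_k$ and $d_k$. The conditional second moments of $\hat a_k\pm\hat d_k$ are at most $4M(\Delta+1)^2$. By Doob's inequality, the partial sums of $(\hat a_k\pm\hat d_k)-(a_k\pm d_k)$ all lie in $[-\tau,\tau]$, except with probability $O(NM/\tau^2)=O(M^{-4})$.

Let $K$ be the number of verification frames completed without an alarm. Outside the exceptional event, the sum of $|e^\circ|$ over these frames lies in
$$[K\Delta\ell-2\tau,\ K\Delta u+2\tau].$$
The actual errors equal $e^\circ$ in every frame without a cut. The calibration frames, the frames with a cut and the alarm frame number at most $2N/M+1$ in expectation. After an alarm, the number of misses is within one of $\beta$ times the number of rounds, and $\beta\in[\ell,u]$. Therefore $\mathbb E\,\mathrm{dist}(\hat\alpha_T,[\ell,u])=O(M^{-1/2})$.

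*Step 2: Stability of V-ROCP.* Fix $z$, take nominal scores, and condition on a calibration phase satisfying Lemma 1. To bound the alarm probability, imagine that verification continues to the end. Its frames are then independent, and $e^\circ$ has i.i.d. $\mathrm{Bern}(\hat\beta)$ entries.

The bit $e_i^\circ$ is independent of $q_i^\circ$. Also, $|\bar e_i^\circ-q_i^\circ|$ equals $|z_i-q_i^\circ|$ if $e_i^\circ=0$, and equals $1-|z_i-q_i^\circ|$ otherwise. Thus
$$\mathbb Ea_k=\Delta\hat\beta+(1-2\hat\beta)\,\mathbb Ed_k .$$
Coupling $e^\circ$ with $\nu$ in (4) gives $\mathbb Ed_k\le\Delta\pi^\star+\Delta^2|\hat\beta-\beta|$. Hence
$$\mathbb E(\hat a_k+\hat d_k)\le\Delta u+O(1/M),\qquad\mathbb E(\hat a_k-\hat d_k)\ge\Delta\ell-O(1/M).$$
The accumulated drift $O(N/M)$ is below $\tau/2$ for large $N$. By Kolmogorov's inequality, an alarm has probability $O(M^{-4})$. Without an alarm, $\beta_t=\hat\beta$ outside the calibration frames and the frames with a cut. So $D_T(z,\beta)=O(1/M)$.

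*Step 3: Converse.* For each $z$, the objective in (4) is affine in $q$. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal A$ under which every predictor has mean error at least $\pi^\star$. Take any $\beta$-stable scheme, and the nominal experiment with $\mu=\lambda^N$.

Fix a frame, index its rounds by $i$, and put $\nu_i=\mathbb 1\{s_i>1-\beta\}$. Let $V$ consist of $\omega$, the feedback before the frame, and the flips after it. Then $V$ is independent of the frame's $(z,\nu)$, and $U_i=(V,\bar e_{<i},z_{>i})$.

The most likely value of $z_i$ given $U_i$ is wrong with probability $\mathbb E\pi_i$. For each fixed $V$, these guesses form a predictor. If we feed it $z\oplus\nu$ in place of $\bar e$, it makes at least $\Delta\pi^\star$ errors in expectation. The substitution matters only when $e\ne\nu$ in the frame, which has probability at most $\sum_i\mathbb E|\beta_i-\beta|$. Summing over frames gives
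$$\frac1T\sum_t\mathbb E\pi_t\ge\pi^\star-\Delta\max_zD_T(z,\beta).$$
Corollary 1, applied along a subsequence on which the left side converges, completes the proof. ∎

## Appendix C: Proof of Theorem 3

The pathwise converse uses the following coupling.

**Lemma 2.** Let $x,x'$ be random vectors in $\{0,1\}^T$, and let $V$ be any random variable. Their conditional laws given $V$ can be coupled so that
$$\frac1T\mathbb E|x\oplus x'|\ge h^{-1}\!\Big(\frac{H(x\mid V)}T\Big)+h^{-1}\!\Big(\frac{H(x'\mid V)}T\Big).$$

*Proof:* Generate the coordinates in order. Let $p_t=\Pr(x_t=1\mid V,x_{<t})$, and define $p_t'$ likewise. With a fresh uniform variable $\gamma_t$, set $x_t=\mathbb 1\{\gamma_t<p_t\}$ and $x_t'=\mathbb 1\{\gamma_t>1-p_t'\}$. Each vector has the correct conditional law. The two bits differ with conditional probability
$$\min\{p_t+p_t',\,2-p_t-p_t'\}\ge\min\{p_t,1-p_t\}+\min\{p_t',1-p_t'\}.$$
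By the chain rule and concavity, $H(x\mid V)/T\le h\big(\frac1T\sum_t\mathbb E\min\{p_t,1-p_t\}\big)$. The same holds for $x'$. ∎

*Step 1: A common level.* Let $R$ be tolerable in probability, and take uniform scores. Assign to each $z$ a multiple of $1/T$ that is within $1/T$ of a minimizer of $D_T(z,\cdot)$. Keep only the sequences with the most common value. This loses at most a factor $T+1$, so it preserves the rate. Let $\mu$ be uniform on them.

Along a subsequence, the common value converges to some $\beta$, and $\frac1T\sum_t\mathbb E\pi_t$ converges to some $\pi$. Stability gives $\frac1T\sum_t\mathbb E|\beta_t-\beta|\to0$. The nominal experiment is itself an admissible adversary, so $\beta\in[\alpha-\epsilon,\alpha+\epsilon]\subset(0,1)$. Corollary 1 now yields $\pi\le\epsilon$ and
$$\alpha-\epsilon+\pi\le\beta*\pi\le\alpha+\epsilon-\pi .$$
The two outer terms sum to $2\alpha<1$, so $h(\beta*\pi)\ge h(\alpha-\epsilon+\pi)$. By concavity, $h(\alpha-\epsilon+x)-h(x)$ is non-increasing in $x$. Therefore
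$$h(\beta*\pi)-h(\pi)\ge h(\alpha)-h(\epsilon). \tag{C-1}$$

*Step 2: Converse in probability.* In the nominal experiment, let $\Phi_t=H(\bar e_{\le t},z_{>t}\mid\omega)$. Then $\Phi_0=H(z)$ and $\Phi_T=H(\bar e\mid\omega)$. The increments involve exactly the variable $U_t$ of the attack:
$$\Phi_t-\Phi_{t-1}=H(\bar e_t\mid U_t)-H(z_t\mid U_t)=\mathbb E\big[h(\beta_t*\pi_t)-h(\pi_t)\big].$$
The last equality holds because, given $U_t$, the bit $e_t$ is $\mathrm{Bern}(\beta_t)$ and independent of $z_t$. By uniform continuity, replacing $\beta_t$ by $\beta$ changes the sum of the increments by $o(T)$.

The function $g(x)=h(\beta*x)-h(x)$ is convex. Indeed, $\beta*x$ is at least as close to $1/2$ as $x$ is, so
$$g''(x)\ln2=\frac1{x(1-x)}-\frac{(1-2\beta)^2}{(\beta*x)(1-\beta*x)}\ge0 .$$
Jensen's inequality and (C-1) give
$$\frac1TH(\bar e\mid\omega)\ge R+h(\alpha)-h(\epsilon)-o(1). \tag{C-2}$$
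The left side is at most $1$. Hence $R\le1-h(\alpha)+h(\epsilon)$.

*Step 3: Pathwise converse.* Suppose the guarantee is also pathwise. Let $W_t=z_t$ for $t\notin\mathcal I$, and let $W_t$ be a blank symbol for $t\in\mathcal I$. By (A-1), subadditivity and concavity,
$$H(W)\le T\big(h(\kappa_T)+\kappa_T\big)=o(T).$$
Put $V=(\omega,W)$. Then $H(z\mid V)\ge RT-o(T)$, and (C-2) remains true with $V$ in place of $\omega$.

Use Lemma 2 to couple $\bar e$ with a copy $z'$ of $z$, conditionally on $V$. Almost surely, the thresholds computed from $(\omega,\bar e)$ are trivial exactly where $W$ is not blank. At those rounds, $z_t'=W_t$ and $\bar e_t=\mathbb 1\{r_t<0\}\oplus W_t$.

Now run the scheme with seed $\omega$, flips $z'\in\mathcal Z_T$ and scores $s_t=\bar e_t\oplus z_t'$. On in-range rounds we have $e_t=s_t$. By induction on $t$, this run reproduces the feedback $\bar e$, and it has $|\bar e\oplus z'|$ misses. The pathwise guarantee and Lemma 2 imply
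$$h^{-1}\!\Big(\frac{H(\bar e\mid V)}T\Big)+h^{-1}\!\Big(\frac{H(z\mid V)}T\Big)\le\alpha+\epsilon+o(1).$$
If $R>h(\epsilon)$, the first term has lower limit at least $\alpha$ by (C-2), and the second tends to $h^{-1}(R)>\epsilon$. This is a contradiction, so $R\le h(\epsilon)$.

*Step 4: Achievability in probability.* First let $\epsilon>0$, and put $\beta=(\alpha-\epsilon)/(1-2\epsilon)\in(0,1/2)$. Then $\mathcal J(\beta,\epsilon)=[\alpha-\epsilon,\alpha+\epsilon]$. By Theorem 2, it suffices to find large sets $\mathcal A$ with $\pi^\star_\beta(\mathcal A)\le\epsilon$. Such a set is proper, because the whole cube has $\pi^\star_\beta=1/2$.

Fix $\rho\in(0,\epsilon)$ and $\delta\in(0,1-h(\alpha))$, and note that $\beta*\rho<\alpha$. Let $\mathcal W\subseteq\mathcal B$ be the Hamming balls about zero in $\{0,1\}^\Delta$ of radii $\rho\Delta$ and $\alpha\Delta$. Draw a uniformly random binary $k\times\Delta$ matrix $P$, with $k=\lceil\Delta(h(\alpha)+\delta)\rceil$.

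Call $x$ *isolated* if $x\in\mathcal B$ and no other $x'\in\mathcal B$ has $Px'=Px$ over $\mathbb F_2$. Since $|\mathcal B|\le2^{\Delta h(\alpha)}$, each $x\in\mathcal B$ fails to be isolated with probability at most $2^{-\delta\Delta}$. For $w\in\mathcal W$, Hoeffding's inequality then gives
$$\Pr\nolimits_{P,\nu}(w\oplus\nu\text{ is not isolated})\le\zeta:=2^{-\delta\Delta}+e^{-2\Delta(\alpha-\beta*\rho)^2}.$$

Call $w\in\mathcal W$ *good* if it is isolated and $\Pr_\nu(w\oplus\nu\text{ is not isolated})\le4\zeta$. By Markov's inequality, each $w$ is good with probability at least $3/4-2^{-\delta\Delta}$. For large $\Delta$, we can therefore fix $P$ so that at least half of $\mathcal W$ is good. Define
$$\mathcal A=\{c\oplus w:\ Pc=0,\ w\text{ good}\}.$$
These sums are distinct, because good vectors are isolated. So $|\mathcal A|\ge2^{\Delta-k-1}|\mathcal W|$, and the rate is at least $1-h(\alpha)-\delta+h(\rho)-o(1)$ as $\Delta\to\infty$.

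To predict position $i$ of $z=c\oplus w$, form a vector $v$ as follows. Use $(z\oplus\nu)_{<i}$ before position $i$, a fair bit at position $i$, and $z_{>i}$ with fresh $\mathrm{Bern}(\beta)$ noise after it. If a unique $x\in\mathcal B$ satisfies $Px=Pv$, output $(v\oplus x)_i$. Otherwise output $0$. Let $q_i$ be the mean of this output over the added randomness.

The law of $v\oplus z$ has density at most $1/(2\beta)$ with respect to that of $\nu$. So $v\oplus c$ is isolated except with probability $2\zeta/\beta$, and when it is isolated the output is $c_i$. Hence $\mathbb E|z_i-q_i|\le w_i+2\zeta/\beta$. For large $\Delta$, this gives
$$\pi^\star_\beta(\mathcal A)\le\rho+2\zeta/\beta\le\epsilon .$$
Letting $\delta\downarrow0$ and $\rho\uparrow\epsilon$ proves the claim for $\epsilon>0$.

For $\epsilon=0$, take these constructions with tolerances $1/n$ and rates tending to $1-h(\alpha)$. Choose the $n$-th horizon so large that both bounds in Theorem 2 are below $1/n$ for all Lipschitz constants up to $n$. The resulting sequence of schemes is stable and guarantees $\{\alpha\}$.

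*Step 5: Pathwise achievability.* Let $\mathcal A$ consist of the patterns of weight exactly $\rho\Delta$, where now $\rho=\lfloor\epsilon\Delta\rfloor/\Delta$. Its rate tends to $h(\epsilon)$ as $\Delta\to\infty$. Fix $\Delta$, and run plain OCP from $r_1=0$ with $\eta=T^{-1/2}$.

The threshold moves by at most $\eta\Delta$ within a frame. A frame starting above $1+\eta\Delta$ changes it by $\eta\Delta(\rho-\alpha)<0$. A frame starting below $-\eta\Delta$ changes it by $\eta\Delta(1-\rho-\alpha)>0$. So the threshold lies in $[-2\eta\Delta,1+2\eta\Delta]$ at all frame boundaries. Summing the updates gives $|\frac1T\sum_t\bar e_t-\alpha|=O(T^{-1/2})$. There are $\rho T$ flips, so $\mathrm{MisCov}(T)\le\epsilon+O(T^{-1/2})$ on every path.

It remains to prove stability. Choose $\beta\in(0,1)$ with $\beta*\rho=\alpha$. Put $\psi(r)=1-F(r)-\beta$, and let $r^\star$ be a zero of $\psi$. Since $\psi$ is non-increasing and $L$-Lipschitz,
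$$(r-r^\star)\psi(r)\le-\psi(r)^2/L .$$
A frame starting at $r$ changes the threshold by $\eta\Delta(1-2\rho)\psi(r)+O(\eta^2)$ in conditional expectation. Its final threshold $r'$ therefore satisfies
$$\mathbb E[(r'-r^\star)^2\mid r]\le(r-r^\star)^2-\frac{2\eta\Delta(1-2\rho)}L\psi(r)^2+O(\eta^2).$$
Summing over frames, the average of $\mathbb E\psi(r)^2$ at frame starts is $O(1/(\eta T)+\eta)$. Within a frame, $\psi(r_t)=\beta_t-\beta$ varies by $O(\eta)$. Hence $\max_zD_T(z,\beta)\to0$. ∎

## Appendix D: Proofs of Corollaries 2–4

*Corollary 2.* Draw the frames independently. In each, set the first bit to $0$. Draw the remaining bits $w$ with probability proportional to $\theta^{|w|}$ on $\{|w|\le f\}$, where $\theta=2f/(\Delta-f)\le1$. For $1\le k\le f$,
$$\frac{\Pr(|w|=k-1)}{\Pr(|w|=k)}=\frac{k}{(\Delta-k)\theta}\le\frac12 .$$
So $\Pr(f-|w|\ge j)\le2^{-j}$, and $\mathbb E|w|\ge f-1$.

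Given all other flips, $z_t=1$ has probability at most $\theta/(1+\theta)\le\min\{1/2,2f/\Delta\}$. The variable $U_t$ is a function of those flips and of $(\omega,s_{<t})$, which is independent of $z$. Thus $\pi_t=\Pr(z_t=1\mid U_t)\le2f/\Delta$, and
$$\mathbb E\sum_{t\in\mathcal I}\pi_t\ge\mathbb E|z|-\frac{2f}\Delta\kappa T\ge\frac T\Delta\big(f-1-2\kappa f\big).$$
Now apply (3). With a single frame and $f=G$, this prior has at most $G$ flips, which gives the second claim. ∎

*Corollary 3.* Take any run in which $n$ frames contain no trivial set. In those frames, complement the flips and replace each score by $1-e_t$. This complements the errors and leaves the feedback unchanged. The new run is admissible, because $\mathcal A_f$ is closed under complementation. The two runs together have at least $n\Delta$ misses, so $n\Delta\le2(\alpha+\epsilon+o(1))T$. ∎

*Corollary 4.* To predict position $i$, add fresh $\mathrm{Bern}(\beta)$ noise to $z_{>i}$, and take the majority of these bits together with $(z\oplus\nu)_{<i}$. Let $q_i$ be the mean output over the added noise.

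The $\Delta-1$ votes are independent. Their expected margin in favor of $z_1$ is at least $(1-2\beta)(\Delta-1-2f)\ge0$. Since $\beta\le\alpha$, Hoeffding's inequality shows that $z_1$ fails to win with probability at most $\xi$. At most $f$ positions differ from $z_1$, so $\pi^\star_\beta(\mathcal A_f)\le f/\Delta+\xi=\epsilon<1/2$. In particular, $\mathcal A_f$ is a proper subset of the cube.

Theorem 2 now guarantees $\mathcal J(\beta,\epsilon)=[\alpha-\epsilon,\alpha+\epsilon]$ with a $\beta$-stable scheme. By (A-1), its expected fraction of trivial sets vanishes. ∎
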